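# On the critical batch size of the perceptron with learning-rate warm-up

Claude

*Autonomous unpublished manuscript*

**Significance.** Large-batch training usually begins with a learning-rate warm-up whose length and shape are set by trial. For a standard high-dimensional perceptron, we compute how much batch size a given number of warm-up steps can buy, and prove a matching limit for warm-ups much shorter than an epoch. The exponent relating the critical batch size to the number of data depends on the warm-up as well as on the task.

**Abstract.** For a teacher–student perceptron trained by stochastic gradient descent on the hinge loss, Sclocchi and Wyart predicted that the temperature $T=\eta/B$ stops controlling the final weights at a batch size $B^*\sim P^{1/(1+\chi)}$. Here $P$ is the number of data, and the data density vanishes at the decision boundary with exponent $\chi$. We determine how far warm-up can move this threshold. We assume $\chi>0$ and a hinge margin $0<\kappa\le T$, and let the dimension $d\to\infty$ with $P/d$ and $B/d$ large and fixed. For $0<\chi<1$, an explicit $S$-step warm-up keeps the final weights at or below their noise-dominated scale up to

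$$B_S^*=d\,(P/d)^{\gamma_S},\qquad \gamma_S=\frac{1}{1+\chi\left(\frac{1-\chi}{2}\right)^S}.$$

Among warm-ups shorter than a small fraction of an epoch, none improves on this by more than a constant factor, even if it knows the teacher. Order $\log\log(P/d)$ steps are therefore necessary and sufficient to keep the weights at or below that scale for all batch sizes up to $P$. For $\chi\ge1$, lowering the first learning rate alone suffices. A linear ramp needs a number of steps polynomial in $P/d$.

---

Large-batch training relies on a scaling rule: multiplying the batch size $B$ and the learning rate $\eta$ by the same factor should give the same result in fewer steps. Sclocchi and Wyart [1] explained where this rule fails for a perceptron. With $\gamma=1/(1+\chi)$, their scaling argument predicts that the noise of stochastic gradient descent (SGD) drives the weights to the norm $T\sqrt d\,(P/d)^\gamma$. The first step alone produces a norm $\eta/\sqrt d$. The latter dominates beyond $B^*\sim d(P/d)^\gamma$, so the exponent of $B^*$ measures the difficulty of the task.

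That argument assumes a constant learning rate, whereas the scaling rule is normally used together with warm-up [2]. Shrinking the first step removes its direct contribution to the norm, but small weights may be unable to withstand the full learning rate later. This raises three questions. *(i)* How far can $S$ steps of warm-up raise $B^*$? *(ii)* Which schedule is best? *(iii)* How do the usual ramps compare? We answer them in the setting of the abstract.

*Limit of warm-up.* For $0<\chi<1$, batch noise limits how well $S$ steps can align the student with the teacher. If the warm-up ends at angle $\sigma$, reducing that angle at the full learning rate requires a norm of order $\eta\sigma^\chi/\sqrt d$. These two facts give the exponent $\gamma_S$ for warm-ups much shorter than an epoch (Theorem 1). At $\chi=1/2$, the exponent $2/3$ of [1] becomes $8/9$ with one step and $32/33$ with two.

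*Optimal warm-up.* A small first step followed by rescaled Polyak steps attains this limit (Theorem 2). For $\chi\ge1$, which includes the perceptron phase diagram shown in [1], only the first step needs to change. Below $B_S^*$, and in the range of Theorem 1, the number of steps needed to reach test error of order $d/P$ is proportional to $1/B$ (Theorem 3).

*Prescribed ramps.* A linear ramp of length $S$ gains at most a factor of order $S$ in batch size. A geometric ramp reaches $B=P$ in $O(\log(P/d))$ steps (Theorem 4).

### Related Works

*Critical batch size.* The closest work is [1], whose model and criterion for $B^*$ we adopt. Its prediction is our formula at $S=0$. McCandlish et al. [3] related the critical batch size to the gradient noise scale. Its growth with the amount of data has also been derived for least squares [4] and for momentum methods [5]. Fan and Wang [6] describe multi-pass SGD in high dimension, for sublinear batches and a bounded number of epochs.

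*Warm-up.* Experiments indicate that warm-up moves the weights to regions of lower curvature [7], and that a premature large step causes a catapult [8]. Our proofs quantify this mechanism. Alimisis, Islamov and Lucchi [9] show that warm-up can outperform constant steps when curvature is bounded in terms of the loss. Their lower bounds concern constant steps, while ours covers all warm-ups of a given length. We know of no earlier matching bounds relating warm-up length to the exponent of the critical batch size.

*Perceptron algorithms.* For Gaussian data, Matsumoto and Mazumdar [10] showed that normalized binary iterative hard thresholding has error $O(\epsilon^{1-2^{-k}})$ after $k$ steps, where $\epsilon$ is its limiting accuracy. Our recursion for the angle is a $\chi>0$ analogue of theirs, and Lemma 2 plays the role of their invertibility condition. The idea that fixed-size perceptron updates need a large norm to reach a small angle appears in [11]. We also use Novikoff's argument [12] and Polyak's step size [13].

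## 1. Perceptron with Warm-Up

### A. Model

Fix $\chi>0$. The input $x\in\mathbb R^d$ has independent coordinates. The first has density proportional to $|x_1|^\chi e^{-x_1^2/2}$, the others are standard Gaussian, and the label is $y=\operatorname{sign}(x_1)$. Write $a=yx=(s,z)$. Then $s>0$ has density $p(s)=p_0s^\chi e^{-s^2/2}$, and $z\sim\mathcal N(0,I_{d-1})$ is independent of $s$.

Given $P$ independent data, SGD on the hinge loss $(\kappa-w\cdot a/\sqrt d)_+$ reads

$$w^0=0,\qquad w^k=w^{k-1}+\frac{\eta_k}{B\sqrt d}\sum_{\mu\in\mathbb B_k}\mathbf 1\{w^{k-1}\cdot a^\mu<\kappa\sqrt d\}\,a^\mu .$$

The batches $\mathbb B_k$ are independent uniform subsets of size $B$. Training stops at zero loss, with weights $w^{\rm end}$. This happens almost surely, because the data are separable.

An **$S$-step warm-up** is a choice of positive rates with $\eta_k=\eta$ for $k>S$. For $k\le S$, the rate $\eta_k$ may depend on the teacher, the whole training set and the batches $\mathbb B_1,\dots,\mathbb B_k$. Throughout, $T=\eta/B$ and $0<\kappa\le T$.

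Put $P=\alpha d$ and $B=bd$. "With high probability" (w.h.p.) refers to $d\to\infty$ with $\alpha,b,S$ fixed. Unless stated otherwise, constants depend **only on $\chi$**, including those in $\lesssim$, $\asymp$ and $O(\cdot)$. We always assume $b_0\le b\le\alpha$ for a large constant $b_0$. Define

$$\gamma=\frac1{1+\chi},\qquad \rho=\max\Big(0,\frac{1-\chi}2\Big),\qquad \tau=b^{-\gamma},\qquad \bar\sigma_k=\tau^{1-\rho^k}.$$

At angle $\tau$, a batch contains of order $d$ misclassified points.

### B. Order Parameters

Set $v=\sqrt d\,w/\eta$, $h_k=\eta_k/\eta$ and $\omega=\kappa d/\eta\le1/b$. Then $w=T\sqrt d\,b\,v$, and one step is

$$v'=v+hG,\qquad G=\frac1B\sum_{\mu\in\mathbb B}\mathbf 1\{v\cdot a^\mu<\omega\}\,a^\mu .$$

Points with $v\cdot a<\omega$ are called unfitted, and $\hat n$ is their fraction in the batch. Since $s>0$, **the coordinate $v_1$ never decreases**.

Write $v=v_1e_1+v_\perp$ and $v_\perp=\|v_\perp\|e$, with $e$ a unit vector orthogonal to $e_1$. Let $\Pi$ project onto the orthogonal complement of $e_1$ and $e$. For $v_1>0$, define

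$$\sigma=\frac{\|v_\perp\|}{\|v\|},\qquad \delta=\frac{\omega}{\|v\|},\qquad t=\min(1,\sigma+\delta),\qquad n=t^{1+\chi}.$$

Thus $\sigma$ is the sine of the angle to the teacher. We write $\sigma_k$ for its value at $v^k$, and use primes for values after a step.

Every point is unfitted at the first step. By the law of large numbers, w.h.p.

$$v_1^1\asymp h_1,\qquad \sigma_1\asymp b^{-1/2}.\tag{1}$$

### C. Gradient Estimates

The following four lemmas are proved in the Appendix.

**Lemma 1 (population averages).** We have $\Pr(v\cdot a<\omega)\asymp n$ and $\mathbb E[a\mathbf 1\{v\cdot a<\omega\}]=g_1e_1-qe$, where $g_1\asymp tn$ and $0\le q\lesssim\sigma t^\chi$. If $\delta\le\sigma$, then $q\asymp\sigma^{1+\chi}$. If $\delta\le\sigma\le1/2$, then

$$g_1=\frac{1+\chi}{2+\chi}\,\sigma q\,\big(1+O(\sigma^2+\delta/\sigma)\big).$$

**Lemma 2 (regular samples).** Fix $N/d\ge1$. Except with probability exponentially small in $d$, at a rate depending on $N/d$, a sample of $N$ independent data has the following property. For every $v$ with $v_1>0$, let $U$ be its unfitted set, $\bar t=\max(t,(d/N)^\gamma)$ and $\xi=(1,s/\bar t,z)$. Then

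$$\Big\|\frac1N\sum_{\mu\in U}\xi^\mu-\mathbb E[\xi\mathbf 1\{v\cdot a<\omega\}]\Big\|\lesssim\sqrt{\frac{\bar t^{\,1+\chi}d}{N}},\tag{2}$$

$$\sup_{\|u\|=1}\frac1N\sum_{\mu\in U}(u\cdot\xi^\mu)^2\lesssim\bar t^{\,1+\chi}.\tag{3}$$

We call such a sample *regular*. Each batch is marginally an independent sample, so w.h.p. the first $d^2$ batches are all regular. The bounds are uniform in $v$, so they remain valid when data are reused.

**Lemma 3 (margin).** W.h.p., $\|\sum_\mu\lambda_\mu a^\mu\|\gtrsim\alpha^{-\gamma}\sum_\mu\lambda_\mu$ for all $\lambda\in[0,\infty)^P$.

**Lemma 4 (batch noise).** Let $b\le\alpha/2$ and $\tau_P=A\alpha^{-\gamma}$, with $A$ a large constant. W.h.p. the training set has the following property. At every $v$ with $t\ge\tau_P$ the training loss is positive, and a newly drawn batch satisfies

$$\hat n\asymp n,\qquad G_1\asymp tn,\qquad |e\cdot G+q|\lesssim\sqrt{n/\alpha},\qquad \|\Pi G\|^2\gtrsim n/b\tag{4}$$

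with probability $1-o(1)$, uniformly in $v$. On the same event $|e\cdot G|\lesssim n$, and $-e\cdot G\gtrsim n$ if $\delta\le\sigma$.

## 2. Critical Batch Size $B_S^*$

For $S\ge1$, define

$$W_S=T\sqrt d\,\big(\alpha+b^{1+\chi\rho^S}\big)^\gamma\ \asymp\ T\sqrt d\,b\,\Big(\frac{\alpha^\gamma}{b}+\bar\sigma_S^{\,\chi}\Big).$$

**Theorem 1 (limit of warm-up).** There is $c_0>0$ such that, if $Sb\le c_0\alpha^{\min(1,2\gamma)}$, every $S$-step warm-up satisfies $w_1^{\rm end}\gtrsim W_S$ w.h.p.

**Theorem 2 (optimal warm-up).** For all $S\ge1$ and $b_0\le b\le\alpha$, the warm-up of Section 2.D satisfies $\|w^{\rm end}\|\lesssim W_S$ w.h.p. It uses $\chi$, but neither the teacher nor $P$.

For $\chi\le1$, the hypothesis of Theorem 1 is $SB\le c_0P$. Under it, the smallest attainable final norm is of order $W_S$. This has the noise-dominated order $T\sqrt d\,\alpha^\gamma$ exactly when

$$B\lesssim B_S^*=d\,\alpha^{1/(1+\chi\rho^S)}.$$

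For $\chi<1$ and $S\ge\log\log\alpha/\log(1/\rho)$, we have $b^{\chi\rho^S}\le e^\chi$. Hence $W_S\asymp T\sqrt d\,\alpha^\gamma$ for all $b\le\alpha$. If $S$ is smaller than this threshold by a fixed factor, then at $b=c_0\alpha/S$ the ratio $W_S/(T\sqrt d\,\alpha^\gamma)$ diverges with $\alpha$. The shortest warm-up that works for every batch size therefore has length

$$(1+o(1))\,\frac{\log\log(P/d)}{\log\frac{2}{1-\chi}}\qquad(P/d\to\infty).$$

For $\chi\ge1$ we have $\rho=0$, and one step suffices.

### A. How Fast a Warm-Up Can Align the Student

**Lemma 5.** Under the hypothesis of Theorem 1, w.h.p. $\sigma_k\ge\tau_P$ for $1\le k\le S$. If also $\chi<1$ and $b^{\rho^S}$ exceeds a suitable constant, then $\sigma_k\gtrsim\bar\sigma_k$ for these $k$.

*Proof.* For every $h$, the vector $v'$ lies in the plane spanned by $v$ and $G$. So $\sigma'$ is at least the distance from $e_1$ to that plane.

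The unit vector $u=\sigma e_1-\sqrt{1-\sigma^2}\,e$ is orthogonal to $v$. The components of $e_1$ and $G$ orthogonal to $v$ are $\sigma u$ and $(u\cdot G)u+\Pi G$. With $J=\sigma^{-2}$, it follows that

$$J'\le J\Big(1+\frac{(u\cdot G)^2}{\|\Pi G\|^2}\Big).$$

Suppose $\sigma\ge\tau_P$. Lemmas 1 and 4 give $|u\cdot G|\lesssim\sigma t^\chi+\sqrt{n/\alpha}$ and $\|\Pi G\|^2\gtrsim n/b$. Also $t^{\chi-1}\le J^\rho$, since $\sigma\le t\le1$. Hence

$$J_k\le(1+Cb/\alpha)J_{k-1}+CbJ_{k-1}^{\rho}.\tag{5}$$

By (1), this also holds for $k=1$ with $J_0=1$.

Let $M=(C_1Sb)^{1/(1-\rho)}$ with $C_1$ large. For small $c_0$, the hypothesis gives $M\le\tau_P^{-2}$. If $J_j\le M$ for all $j<k\le S$, then (5) applies up to step $k$ and yields

$$J_k\le e^{CSb/\alpha}(1+CSbM^\rho)\le M.$$

This proves the first claim.

Now let $\chi<1$, so that $b=\tau^{-2(1-\rho)}$. While $J_{k-1}\le\tau^{-2}$, we have $J_{k-1}\le bJ_{k-1}^\rho$, and (5) gives $J_k\le C_2bJ_{k-1}^\rho$. Since $b\bar\sigma_{k-1}^{-2\rho}=\bar\sigma_k^{-2}$, induction gives $J_k\le C_2^{1/(1-\rho)}\bar\sigma_k^{-2}$. This bound stays below $\tau^{-2}$ for all $k\le S$ when $b^{\rho^S}$ is large enough. ∎

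### B. Barrier at the Full Learning Rate

A step with $h=1$ can bring the angle below a given level only if the weights are large enough to absorb both its noise and its mean.

**Lemma 6.** Let $\tau_P\le\beta\le c_1b^{-1/2}$, with $c_1$ a small constant. Suppose the conclusions of Lemma 4 hold for a step $v'=v+G$, and $\sigma\ge\beta>\sigma'$. Then

$$v_1'\gtrsim\max\Big(\frac1{b\beta},\ \beta^\chi\Big).$$

*Proof.* By Lemma 4, there is $c_2>0$ such that

$$\|v'_\perp\|^2=(\|v_\perp\|+e\cdot G)^2+\|\Pi G\|^2\ge(\|v_\perp\|-Cn)_+^2+2c_2n/b.\tag{6}$$

We first show that the following two inequalities cannot both hold:

$$\|v_\perp\|\le1/b,\qquad \|v'_\perp\|^2\ge\|v_\perp\|^2+c_2n/b.\tag{7}$$

The first gives $v_1t\le\|v_\perp\|+\omega\le2$. As $G_1\lesssim tn$, we get $v_1'^2\le v_1^2+Cn$. Together with the second,

$$\frac{\|v_\perp'\|^2}{v_1'^2}\ge\min\Big(\frac{\|v_\perp\|^2}{v_1^2},\ \frac{c_2}{Cb}\Big).$$

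For small $c_1$, this contradicts $\sigma'<\min(\sigma,c_1b^{-1/2})$.

*Noise.* If $\|v_\perp\|\le c_3/b$ for a small constant $c_3$, then (6) implies (7). So $\|v_\perp\|>c_3/b$. Now (6) gives $\|v'_\perp\|\gtrsim1/b$, through its first term if $Cn\le c_3/(2b)$ and through its second otherwise. Since $\sigma'<\beta\le1/2$, we obtain $v_1'\gtrsim1/(b\beta)$.

*Overshoot.* We may assume $\beta^{1+\chi}\ge1/(c_2b)$, since otherwise the previous bound suffices. Then $c_2n/b\ge1/b^2$, so $\|v_\perp\|\le1/b$ would again imply (7). Thus $\|v_\perp\|>1/b\ge\omega$, which means $\delta<\sigma$. Lemma 4 gives

$$\sigma^{1+\chi}\lesssim-e\cdot G\le\|v_\perp\|+\|v'_\perp\|\le\sigma(\|v\|+\|v'\|).$$

If $\sigma\le1/2$, both norms are at most $2v_1'$, so $v_1'\gtrsim\sigma^\chi\ge\beta^\chi$. If $\sigma>1/2$, then $v_1'\ge G_1\gtrsim1$. ∎

*Proof of Theorem 1.* Take a deterministic $\beta$ as in Lemma 6, with $\sigma_S\ge\beta$ w.h.p. While $\sigma\ge\beta$, training continues, and each step after the warm-up increases $v_1$ by at least $c\beta^{2+\chi}$.

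Within a number of steps independent of $d$, either $v_1$ exceeds $\max(1/(b\beta),\beta^\chi)$ or $\sigma$ falls below $\beta$. Lemma 4 holds w.h.p. at all these steps. By Lemma 6 and the monotonicity of $v_1$, both cases give

$$v_1^{\rm end}\gtrsim\max\big(1/(b\beta),\,\beta^\chi\big).$$

For small $c_0$, Lemma 5 allows $\beta=\tau_P$. This gives $v_1^{\rm end}\gtrsim\alpha^\gamma/b$, which proves the theorem when $b^{\rho^S}$ is below the constant of Lemma 5. That case includes all $\chi\ge1$.

Otherwise take $\beta=c\bar\sigma_S$ with $c$ small. This is admissible by Lemma 5 and because $(c_0\alpha)^{-\gamma}\le\bar\sigma_S\le b^{-1/2}$. It gives the remaining bound $v_1^{\rm end}\gtrsim\bar\sigma_S^{\,\chi}$. ∎

### C. Stable Steps

Choose a large constant $A_1$ and a small constant $\sigma_{\max}$. Consider a regular batch, with $\delta\le\tau$ and $A_1\tau\le\sigma\le\sigma_{\max}$. The quantity

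$$\Delta=\sigma^2+\tau/\sigma+(\tau/\sigma)^{(1+\chi)/2}$$

is then as small as we wish. Lemma 1 and (2) give $q\asymp\sigma^{1+\chi}$ and

$$\|G_\perp+qe\|\lesssim\Delta q,\qquad G_1=\frac{1+\chi}{2+\chi}\,\sigma q\,(1+O(\Delta)).\tag{8}$$

Consequently,

$$-v\cdot G=\frac{q\|v_\perp\|}{2+\chi}(1+O(\Delta)),\qquad \|G\|^2=q^2(1+O(\Delta)).\tag{9}$$

Call a step *stable* if its batch is regular and, for a small constant $\epsilon$,

$$\delta\le\tau,\qquad \sigma\le\sigma_{\max},\qquad h\le1,\qquad h\max(\sigma,\tau)^\chi\le\epsilon\|v\|.$$

**Lemma 7.** A stable step satisfies

$$\|v'\|^2\le\|v\|^2+Ch\hat n/b.\tag{10}$$

If $\sigma\ge A_1\tau$, then $\|v'\|\le\|v\|$ and $\sigma'\le\sigma(1-ch\sigma^\chi/\|v\|)$. If $\sigma<A_1\tau$, then $\sigma'\le2A_1\tau$.

*Proof.* Suppose $\sigma\ge A_1\tau$. Then $hq\lesssim\epsilon\|v_\perp\|$, so (9) gives $2hv\cdot G+h^2\|G\|^2\le0$. By (8), $\|v'_\perp\|\le\|v_\perp\|-hq/2$. Since $v_1'\ge v_1$, the tangent of the angle contracts by the stated factor. The sine does too, with a smaller $c$.

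Suppose $\sigma<A_1\tau$. By (3) and Cauchy–Schwarz, $\hat n\lesssim1/b$ and $\|G\|^2\lesssim\hat n/b$. Together with $v\cdot G\le\omega\hat n$, this gives (10). Moreover $h\|G\|\lesssim h\tau^{1+\chi}\le\epsilon\tau\|v\|$, so $\sigma'\le2A_1\tau$ for small $\epsilon$. ∎

**Lemma 8.** Let $k_0\le S$, with $\|v^{k_0}\|$ bounded independently of $d$. Suppose every later step is stable for as long as the batches are regular. Then w.h.p.

$$\|v^{\rm end}\|\le\|v^{k_0}\|+C\alpha^\gamma/b.$$

*Proof.* For $k\le d^2$, let $H=\sum_{k_0<j\le k}h_j\hat n_j$. Equation (10) and Lemma 3 give

$$\|v^k\|^2-\|v^{k_0}\|^2\lesssim H/b,\qquad \alpha^{-\gamma}H\lesssim\|v^k-v^{k_0}\|\le\|v^k\|+\|v^{k_0}\|.$$

These imply the claimed bound for $v^k$. They also bound $H$ independently of $d$. Each nonzero update after the warm-up adds at least $1/B$ to $H$, so there are $o(d^2)$ such updates.

While the loss is positive, each update is nonzero with conditional probability at least $b/\alpha$. Hence training ends before step $d^2$ w.h.p. ∎

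### D. An Optimal Warm-Up

Fix large constants $K'$ and $K$, in that order, and take

$$\eta_1=K\eta\,\bar\sigma_S^{\,\chi}.$$

If $\chi\ge1$, use $\eta$ from the second step on. If $\chi<1$, let $L_k$ be the loss of batch $k$, and for $2\le k\le S$ use

$$\eta_k=(2+\chi)\,\frac{w^{k-1}\cdot\nabla L_k(w^{k-1})}{\|\nabla L_k(w^{k-1})\|^2}.\tag{11}$$

Switch permanently to $\eta$ as soon as a batch has fewer than $K'd$ unfitted points, or (11) is not positive. At zero margin, (11) is Polyak's step multiplied by $2+\chi$, the order to which the population loss vanishes in the angle.

*Proof of Theorem 2.* By (1), $v_1\gtrsim K\tau^\chi$ from the first step on. For large $K$, this gives $\delta\le\tau$ throughout. We claim that the warm-up ends with

$$\sigma\le C_3\bar\sigma_S,\qquad v_1\asymp K\bar\sigma_S^{\,\chi},\tag{12}$$

with constants independent of $K$. For $\chi\ge1$ this follows from (1), because $b^{-1/2}\le\tau=\bar\sigma_S$.

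Let $\chi<1$, and suppose inductively that $\sigma\le\sigma_1\lesssim b^{-1/2}$. If $\hat n\ge K'/b$, then (3) makes $\sigma/\tau$ as large as we wish, by the choice of $K'$. So (8) and (9) apply, with $\Delta\lesssim(\tau/\sigma)^{1-\rho}$. The rule (11) reads

$$h=-(2+\chi)\frac{v\cdot G}{\|G\|^2}=\frac{\|v_\perp\|}{q}(1+O(\Delta))>0.$$

By (8), $\|v'_\perp\|\lesssim\Delta\|v_\perp\|$ and $v_1\le v_1'\le(1+C\sigma^2)v_1$. In particular,

$$\sigma'\le C\tau^{1-\rho}\sigma^\rho\le\sigma/2.$$

Iterating from $\sigma_1\lesssim\bar\sigma_1$ gives $\sigma_k\lesssim\bar\sigma_k$. The $\sigma_k^2$ decrease geometrically, so $v_1$ changes by a bounded factor.

If instead $\hat n<K'/b$, then Lemma 1 and (2) give $\sigma\lesssim\tau\le\bar\sigma_S$. So (12) holds whether or not the warm-up ends early.

Let $\beta=\max(C_3\bar\sigma_S,2A_1\tau)$. Choose $K$ so that $\beta^\chi\le\epsilon v_1$, and $b_0$ so that $\beta\le\sigma_{\max}$. By Lemma 7 and induction, $\sigma$ stays at most $\beta$, and every later step is stable while the batches are regular. Lemma 8 gives $\|v^{\rm end}\|\lesssim\bar\sigma_S^{\,\chi}+\alpha^\gamma/b$. ∎

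For $\chi<1$, fixed $S$ and large $b$ in the range of Theorem 1, Lemma 5 and this proof give $\sigma_k\asymp\bar\sigma_k$. The rates are then

$$\eta_k\asymp\eta\,b^{-\chi\gamma(\rho^{k-1}-\rho^S)},\qquad 1\le k\le S.$$

They increase toward $\eta$, with the largest relative increases at the beginning.

### E. Training Time

Below $B_S^*$, the warm-up also restores the scaling rule for the number of steps. Let $\hat k$ be the first step with $\sigma_k<\tau_P$. At that step the test error is $O(d/P)$.

**Theorem 3.** Assume the hypothesis of Theorem 1 and $b^{1+\chi\rho^S}\le c_0\alpha$, with $c_0$ small enough. With the warm-up above, w.h.p.

$$\hat k\asymp\frac dB\,\Big(\frac Pd\Big)^{1+2\gamma}.$$

This is the order of the cross-over time predicted in [1] for small batches.

*Proof.* Let $V=\alpha^\gamma/b$. Theorem 2 gives $v_1\lesssim V$ throughout, and Lemma 5 gives $\hat k>S$. Each step with $S<k\le\hat k$ increases $v_1$ by at least $c\tau_P^{2+\chi}$. Hence

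$$\hat k\lesssim S+V\tau_P^{-2-\chi}\lesssim\alpha^{1+2\gamma}/b.$$

Lemma 4 is needed only for this bounded number of steps.

For the lower bound, let $k_0\le S$ be the last warm-up step used. Lemma 6 gives $v_1^{\hat k}\gtrsim V$, whereas (12) gives $\|v^{k_0}\|\lesssim c_0^\gamma V$. Let $n_k$ be the value of $n$ before step $k$. Summing (10) and $G_1\asymp tn$ over $k_0<k\le\hat k$ gives

$$\sum n_k\gtrsim bV^2,\qquad \sum n_k^{(2+\chi)/(1+\chi)}\lesssim V.$$

By Hölder's inequality, $\hat k\gtrsim(bV^2)^{2+\chi}V^{-1-\chi}=\alpha^{1+2\gamma}/b$. ∎

## 3. Linear and Geometric Ramps

Rule (11) adapts to the batch. The next result covers schedules fixed in advance.

**Theorem 4.** There are constants $K,c_*>0$ with the following property. Suppose a deterministic warm-up satisfies $\eta_1\ge K\eta b^{-\chi\gamma}$ and, for all $k\ge1$,

$$\eta_k\le\eta,\qquad \eta_{k+1}\le\big(1+\max(c_*,1/k)\big)\eta_k.$$

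Then, for $b_0\le b\le\alpha$, w.h.p.

$$\frac{\eta_1}{\sqrt d}\lesssim\|w^{\rm end}\|\lesssim\frac{\eta_1}{\sqrt d}+T\sqrt d\,\alpha^\gamma.$$

*Proof.* The lower bound follows from (1) and holds for every schedule. For the upper bound, by Lemma 8 it suffices to show that all steps after the first are stable while the batches are regular.

Let $R=v_1^1\asymp h_1$. For large $K$, we have $\delta\le\tau$ and $(2A_1\tau)^\chi\le\epsilon R$. Once $\sigma<A_1\tau$, Lemma 7 therefore keeps all later steps stable.

Before that time, we show by induction that $y_k=h_{k+1}\sigma_k^\chi/R\le\epsilon$, which implies stability. While this holds, Lemma 7 gives

$$R\le\|v^k\|\le2R,\qquad \sigma_{k+1}^\chi\le(1-c_4y_k)\sigma_k^\chi$$

for a constant $c_4\le1$. Set $c_*=c_4\epsilon/2$. For $k\le1+1/c_*$, we have $y_k\le C2^kb^{-\chi/2}\le\epsilon$ if $b_0$ is large. Afterwards,

$$y_{k+1}\le(1+c_*)(1-c_4y_k)\,y_k.$$

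This is at most $2y_k\le\epsilon$ if $y_k\le\epsilon/2$, and at most $y_k$ otherwise. ∎

Consider the linear ramp $\eta_k=\eta\min(1,k/S)$. Its final norm can be $O(T\sqrt d\,\alpha^\gamma)$ only if $B\lesssim Sd\alpha^\gamma$. This condition is also sufficient when $S\le b^{\chi\gamma}/K$. Reaching $B\asymp P$ with a linear ramp therefore takes order $(P/d)^{\chi/(1+\chi)}$ steps.

A geometric ramp of ratio $1+c_*$, started at $\eta_1=K\eta b^{-\chi\gamma}$, has length $O(\log b)$. Its final norm is $O(T\sqrt d\,\alpha^\gamma)$ for all $b_0\le b\le\alpha$.

## 4. Conclusion

The number of warm-up steps needed to keep the weights at or below the noise-dominated scale, up to $B=P$, depends strongly on the shape of the warm-up:

| Warm-up | Number of steps |
|---|---|
| Linear | $\Theta\big((P/d)^{\chi/(1+\chi)}\big)$ |
| Geometric | $O(\log(P/d))$ |
| Optimal, $0<\chi<1$ | $(1+o(1))\log\log(P/d)\big/\log\frac2{1-\chi}$ |
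| Optimal, $\chi\ge1$ | $1$ |

The exponent $1/(1+\chi)$ of [1] is the first term of the sequence $\gamma_S$, which converges to one. Inferring $\chi$ from a measured critical batch size therefore requires knowing the initial schedule.

Our results use zero initialization and isotropic noninformative coordinates, which make the first gradient well aligned with the teacher. For $\chi>1$, the lower bound is proved only for $Sb\le c_0\alpha^{2\gamma}$, although the upper bound extends to the full batch. We do not claim that a smaller norm improves the perceptron's test error. Whether deep networks display a similar sequence of exponents remains open.

## Appendix

We use the following standard results. Here $Z$ is a standard Gaussian matrix, $\zeta,\zeta'$ are independent standard Gaussian vectors, and $\varepsilon_\mu$ are independent uniform signs.

- **Concentration** [14]. An $L$-Lipschitz function of standard Gaussians, or a convex $L$-Lipschitz function of independent signs, differs from its mean by more than $x$ with probability at most $Ce^{-cx^2/L^2}$.
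- **Sudakov–Fernique** [15]. Of two Gaussian processes with the same means, the one with larger increment variances has the larger expected supremum.
- **Gordon's inequality** [16]. For $\lambda,u$ in compact sets of unit vectors and continuous $\psi$,
$$\Pr\big(\min_\lambda\max_u[\lambda^\top Zu+\psi(\lambda)]<0\big)\le2\Pr\big(\min_\lambda\max_u[\lambda\cdot\zeta+u\cdot\zeta'+\psi(\lambda)]\le0\big).$$
- **VC entropy and Dudley's integral** [17]. For a class of VC dimension $O(d)$ consisting of subsets $I$ of size at most $m$ of an $N'$-point set,
$$\mathbb E\sup_I\Big|\sum_{\mu\in I}\varepsilon_\mu\Big|\lesssim\sqrt{dm\log(e+N'/m)}.$$
- **Symmetrization** [17, Lemma 2.3.7]. If $x^2\ge8N\sup_f\operatorname{Var}f$, then
$$\Pr\Big(\sup_f\Big|\sum_\mu(f(a^\mu)-\mathbb Ef)\Big|>x\Big)\le4\Pr\Big(\sup_f\Big|\sum_\mu\varepsilon_\mu f(a^\mu)\Big|>x/4\Big).$$

### 1. Population averages: proof of Lemma 1

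Let $\zeta=-e\cdot z$, a standard Gaussian scalar. A point is unfitted exactly when $s<X$, where $X=(\delta+\sigma\zeta)/\sqrt{1-\sigma^2}$. For $j=0,1$, put

$$F_j(x)=\int_0^{x_+}s^jp(s)\,ds\asymp\min(1,x_+^{1+j+\chi}).$$

Components orthogonal to $e_1$ and $e$ average to zero. Using Gaussian integration by parts for the last equality,

$$\Pr(s<X)=\mathbb EF_0(X),\qquad g_1=\mathbb EF_1(X),\qquad q=\mathbb E\zeta F_0(X)=\frac{\sigma\,\mathbb Ep(X_+)}{\sqrt{1-\sigma^2}}.$$

The upper bounds are immediate for $\sigma>1/2$. Otherwise they follow from $|X|\le2(\sigma+\delta)(1+|\zeta|)$ and $p(s)\lesssim\min(1,s^\chi)$. The first two lower bounds follow because $X\ge t$ when $\zeta\ge1$.

Let $\phi$ be the Gaussian density. If $\delta\le\sigma$, integrating over $\zeta$ first gives

$$q=\mathbb E\,\phi\Big(\frac{s\sqrt{1-\sigma^2}-\delta}{\sigma}\Big)\ge\phi(1)\Pr(s\le\sigma)\gtrsim\sigma^{1+\chi}.$$

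Finally, let $\delta\le\sigma\le1/2$. Then

$$F_j(x)=\frac{p_0x_+^{1+j+\chi}}{1+j+\chi}+O(|x|^{3+j+\chi}),\qquad \frac X\sigma=\zeta+O\big((\sigma^2+\delta/\sigma)(1+|\zeta|)\big).$$

Set $m=p_0\mathbb E\zeta_+^{2+\chi}$. Up to relative errors $O(\sigma^2+\delta/\sigma)$, we get $q=m\sigma^{1+\chi}/(1+\chi)$ and $g_1=m\sigma^{2+\chi}/(2+\chi)$. ∎

### 2. Regular samples: proof of Lemma 2

Round $\bar t$ up to a power of two. The number of possible values does not depend on $d$, so we fix one and treat all $v$ with $t\le\bar t$. For a unit vector $u$ with $z$-component $u'$, put

$$D=N\bar t^{\,1+\chi}\ge d,\qquad r_\mu=1+s^\mu/\bar t,\qquad Y_\mu=r_\mu+|u\cdot\xi^\mu|.$$

Every event asserted below fails with probability exponentially small in $d$.

*Tails.* Hoeffding's inequality gives, for $L=1,2,4,\dots$ and any fixed $c>0$,

$$\#\{\mu:r_\mu<2L\}\lesssim DL^{1+\chi},\qquad \sum_\mu e^{-cr_\mu^2}\lesssim D.\tag{13}$$

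The first bound is trivial once $L\ge1/\bar t$. We claim that, uniformly in $v$, $u$ and these $L$,

$$\sum_{\mu\in U:\,Y_\mu\ge L}Y_\mu^2\lesssim d+De^{-cL^2}.\tag{14}$$

By monotonicity, only boundedly many $L$ need checking.

Condition on the $s^\mu$, and let $Z$ have rows $z^\mu$. For fixed $\ell_\mu\ge0$,

$$\sup_{\|u'\|\le1}\Big[\sum_\mu(|u'\cdot z^\mu|-\ell_\mu)_+^2\Big]^{1/2}\le2\sqrt d+\Big[\sum_\mu e^{-\ell_\mu^2/2}\Big]^{1/2}.\tag{15}$$

To see this, write the left side as the maximum of $\lambda^\top Zu'-\sum_\mu|\lambda_\mu|\ell_\mu$ over $\|\lambda\|\le1$ and $\|u'\|=1$. By Sudakov–Fernique, replacing $\lambda^\top Zu'$ by $\lambda\cdot\zeta+u'\cdot\zeta'$ can only increase its mean. Now use $\mathbb E(|\zeta_\mu|-\ell)_+^2\le e^{-\ell^2/2}$, and concentration for a $1$-Lipschitz function of $Z$.

Take $\ell_\mu=(r_\mu+L)/28$. If $\bar t\le1/2$, set $X_\mu=\max(|e\cdot z^\mu|,|u'\cdot z^\mu|)$. Unfitted points satisfy $r_\mu\le3\max(1,X_\mu)$, hence $Y_\mu\le7\max(1,X_\mu)$. For such a point with $Y_\mu\ge L\ge8$, this gives $X_\mu-\ell_\mu\ge Y_\mu/14$. So (13) and (15) imply (14) for $L\ge8$. Points with $Y_\mu<8$ contribute $O(D)$ by (13).

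If $\bar t=1$, replace $|e\cdot z^\mu|$ by $s^\mu$ in $X_\mu$. The same argument applies, since Bernstein's inequality gives $\sum_\mu(s^\mu-L/28)_+^2\lesssim d+Ne^{-cL^2}$.

This proves (14), and its case $L=1$ is (3).

*Fluctuations.* Condition on a sample satisfying (13) and (14), and consider

$$\mathcal R=\sup_{v,u}\Big|\sum_{\mu\in U}\varepsilon_\mu\,u\cdot\xi^\mu\Big|.$$

Split $U$ according to $L\le Y_\mu<2L$. On each part,

$$u\cdot\xi=\int_0^{2L}\big(\mathbf 1\{u\cdot\xi>y\}-\mathbf 1\{-u\cdot\xi>y\}\big)\,dy.$$

The resulting sets $\{\mu\in U:L\le Y_\mu<2L,\ \pm u\cdot\xi^\mu>y\}$ are cut out by four affine halfspaces, so they form a class of VC dimension $O(d)$. They lie in the fixed set $\{r_\mu<2L\}$. By (14), each has size at most $C(d+De^{-cL^2})/L^2$.

If $De^{-cL^2}\le d$, this size bound shows that level $L$ contributes $O(d/L)$ to $\mathcal R$. Otherwise, the entropy bound and (13) show that it contributes $O(L^2e^{-cL^2/2}\sqrt{dD})$ in expectation. Summing over dyadic $L$ gives $\mathbb E_\varepsilon\mathcal R\lesssim\sqrt{dD}$.

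By (3), $\mathcal R$ is a convex $O(\sqrt D)$-Lipschitz function of the signs. Concentration gives $\mathcal R\lesssim\sqrt{dD}$. Symmetrization then yields (2). Its variance condition holds for large $d$, because $\mathbb E(u\cdot\xi)^2\lesssim\bar t^{-2}$ is bounded independently of $d$. ∎

### 3. Margin: proof of Lemma 3

Let $\ell=c\alpha^{-\gamma}\le1$ and condition on the $s^\mu$. Apply Gordon's inequality to nonnegative unit vectors $\lambda$, with $\psi(\lambda)=\sum_\mu\lambda_\mu(s^\mu/\ell-1)$. The auxiliary min–max is at least

$$\|\zeta'\|-\Big[\sum_\mu(1-\zeta_\mu-s^\mu/\ell)_+^2\Big]^{1/2}.$$

Averaged over $s$ and $\zeta$, each summand has mean $O(\ell^{1+\chi})$. For small $c$, the law of large numbers bounds the sum by $d/4$ w.h.p. The expression is therefore positive w.h.p.

By homogeneity, w.h.p. all $\lambda\ge0$ satisfy

$$\ell\sum_\mu\lambda_\mu\le\ell\|Z^\top\lambda\|+\sum_\mu\lambda_\mu s^\mu\le\sqrt2\,\Big\|\sum_\mu\lambda_\mu a^\mu\Big\|.\qquad∎$$

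### 4. Batch noise: proof of Lemma 4

W.h.p. the training set is regular, the matrix with rows $a^\mu$ has operator norm $O(\sqrt P)$, and

$$\max_\mu\big|\|a^\mu\|^2-d\big|=o(d),\qquad \max_{\mu\ne\nu}|a^\mu\cdot a^\nu|=o(d).\tag{16}$$

Fix such a training set and a vector $v$ with $t\ge\tau_P$. Then $\sqrt{n/\alpha}\le A^{-(1+\chi)/2}n$.

For large $A$, Lemma 1 and (2) give all the claims about $\hat n$, $G_1$ and $e\cdot G$ with the full training set in place of the batch. In particular the loss is positive. The three batch averages have these full-sample values as means, and variances $O(1/B)$. Since $n\ge1/\alpha$, Chebyshev's inequality transfers the claims to the batch.

To bound $\|\Pi G\|$, draw $B$ disjoint random pairs $(\mu_i,\mu_i')$ and form the batch by choosing one member of each with a fair coin. Let $y^\mu=\mathbf 1\{v\cdot a^\mu<\omega\}a^\mu$. Conditionally on the pairs,

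$$B\,\Pi G=m+\frac12\sum_{i=1}^B\varepsilon_i\,\Pi(y^{\mu_i}-y^{\mu_i'})$$

for a fixed vector $m$.

The $\mu_i$ themselves form a uniform batch. So with probability $1-o(1)$, at least $cBn$ pairs contain an unfitted point. By (16), each such pair has $\|y^{\mu_i}-y^{\mu_i'}\|^2\ge d/2$. The projection $\Pi$ removes two directions, which costs $O(P)$ in the sum of these squares. Hence

$$\mathbb E_\varepsilon\|B\,\Pi G\|^2\gtrsim dBn=bn\,d^2.$$

The norm $\|B\,\Pi G\|$ is a convex $O(\sqrt P)$-Lipschitz function of the signs, so its variance is $O(P)=o(d^2)$. Therefore $\|B\,\Pi G\|^2\gtrsim dBn$ with probability $1-o(1)$, which is the last bound in (4). ∎
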